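# Efficiency Bounds for Heritability Estimation from GWAS Summary Statistics: A Phase Transition under Sparse Genetic Effects

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine how accurately heritability can be estimated in the sparse mixed model under which linkage disequilibrium (LD) score regression has been justified. There are $n$ subjects and $p=n^{a+o(1)}$ single-nucleotide polymorphisms (SNPs), with $a>1$. The number $m$ of causal SNPs is unknown and of order $n$, and their effects are normal. The genotypes are bounded and form independent blocks of bounded size, with known correlations bounded away from $\pm1$. The answer depends on $v\approx nh^2/m$, the signal strength per causal SNP. For $v\ne1$ and $a<1+\max(v,1)$, we obtain the local asymptotic minimax variance with its exact constant. The lower bound covers all estimators that use individual-level data, and it is attained using only the squared z-scores and the LD matrix. For $a<2$, LD score regression has the optimal rate when $v<1$ and loses a power of $n$ when $v>1$. For $2<a<1+v$, it diverges although heritability remains estimable. For $a>1+\max(v,1)$, no estimator is locally uniformly consistent.

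**Key words and phrases:** efficiency, heritability, LD score regression, minimax lower bound, model misspecification, phase transition.

## 1. Introduction

Heritability is routinely estimated from the summary statistics of genome-wide association studies (GWAS) by LD score regression (LDSC; Bulik-Sullivan et al. (2015)). The method treats every SNP as causal. Jiang et al. (2023) proved that it remains consistent and asymptotically normal when only a random subset is causal, provided that $n$, $m$, and $p$ have the same order. They observed that its variance depends on $m/n$, and their simulations showed a loss of efficiency that grows with sparsity. This leaves open how much of the error is due to the misspecification, and how much is unavoidable.

We answer this question when $m$ and $n$ still have the same order, but $p$ is polynomially larger. The cost of misspecification has a sharp transition at $nh^2/m=1$. Below this value, the cost is a constant factor, and the efficiency bound is determined by a series of higher-order LD scores. Above it, the cost is a power of $n$, and the bound no longer depends on LD. In both regimes, individual-level data offer no first-order advantage over squared z-scores.

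Jiang et al. (2016) and Bonnet, Gassiat and Lévy-Leduc (2015) studied Gaussian likelihood estimators under the same misspecification. Xue and Zhao (2023) extended the limit theory of LDSC to fixed effects, and Azriel, Davenport and Schwartzman (2025) gave general conditions for its consistency. These papers analyze particular estimators. Verzelen and Gassiat (2018) obtained minimax rates over fixed sparse effects and Gaussian designs. For $m\asymp n$ and $n\le p\le n^2$, their rate is $\sqrt p/n$, which shows no transition. In empirical Bayes regression, Lee and Deb (2026) proved efficiency results for parametric priors, with $p=o(n)$. Fan et al. (2026) showed that estimating a nonparametric prior requires $n=p^{1-o(1)}$.

The closest antecedent of our thresholds is Cai, Jeng and Jin (2011), who studied detection in independent heteroscedastic normal mixtures. Our consistency boundary is their detection boundary at zero signal mean, and $v=1$ corresponds to their critical variance of two. Cai, Jin and Low (2007) studied estimation of the proportion in sparse location mixtures. Fitting point-normal mixtures to marginal z-scores is also an existing idea (Zhang et al. (2018); Holland et al. (2020)). Our contribution is the exact estimation bound, and its attainment, in the regression model with discrete correlated genotypes and $p\gg n$.

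### 1.1 The model and the LDSC estimator

The phenotypes satisfy
$$\phi=X\beta+\epsilon,\qquad \epsilon\sim N[0,(1-h^2)I_n].$$
We assume the following.

(i) The rows of $X$ are independent copies of a vector $x$ with mean zero and covariance $R=(r_{jk})$, where $r_{jj}=1$. The entries of $x$ are uniformly bounded. They split into independent blocks of size at most $C$, and $|r_{jk}|\le r_0<1$ for $j\ne k$. The matrix $R$ is known.

(ii) The variables $b_j\sim\mathrm{Bernoulli}(\omega)$ and $g_j\sim N(0,1)$ are independent of each other and of the independent pair $X,\epsilon$. With $m=\sum_jb_j$ and $m^*=m\vee(\omega p/2)$, the effects are $\beta_j=hb_jg_j/\sqrt{m^*}$.

(iii) We have $\log p/\log n\to a\in(1,\infty)$. The unknown parameter is
$$\theta=(\log\kappa,\log v)',\qquad \kappa=\frac{\omega p}{n},\qquad v=\frac{nh^2}{\omega p},$$
and it ranges over a compact set on which $h^2=\kappa v<1$.

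Condition (ii) is the effect model of Jiang et al. (2023). Condition (i) is a block version of their $C$-dependence. It allows standardized allele counts with minor allele frequencies bounded away from zero.

We use z-scores of the standardized phenotype, $z_j=X_j'\phi/|\phi|$, where $X_j$ is the $j$th column of $X$. With LD scores $l_j=\sum_kr_{jk}^2$, the fixed-intercept LDSC estimator is
$$\hat h^2_{\rm LDSC}=\frac{p\sum_jl_j(z_j^2-1)}{n\sum_jl_j^2}.$$

### 1.2 Numerical illustrations

The following values are computed from the theorems below. For independent SNPs and $a<2$, the limiting ratio of the optimal variance to the LDSC variance is:

| $v$ | 0.5 | 0.9 | 0.99 | $>1$ |
|---|---|---|---|---|
| Efficiency | 0.96 | 0.49 | 0.13 | 0 |

If $v=4$ and $p=n^{3/2}$, the error of LDSC has order $n^{-1/4}$, whereas the optimal error is $n^{-7/16+o(1)}$. If $v=4$ and $p=n^3$, LDSC diverges, whereas the optimal error is $n^{-1/4+o(1)}$.

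## 2. Asymptotic theory

Conditions (i)–(iii) are assumed throughout. All proofs are in the Supplementary Material below.

### 2.1 Definition and a key comparison

Put
$$S_q=\sum_{j,k}r_{jk}^{2q},\qquad c_q=4^{-q}\binom{2q}{q},\qquad L=\log(1/\omega).$$

**Definition 1.** The information for $\log h^2$ is
$$\mathcal I_n(\theta)=\begin{cases}\displaystyle\omega^2\min_{t\in\mathbb R}\sum_{q\ge1}c_qv^{2q}S_q\{1-t(q-1)\}^2,&v<1,\\[3mm]\displaystyle\frac{p\,\omega^{1+1/v}}{L^{5/2}}\;\frac{\{\pi/\sin(\pi/v)\}^3}{\sqrt{\pi v}\,(1+v)^{1/(2v)}},&v>1.\end{cases}$$

In both cases,
$$\mathcal I_n=n^{\alpha+o(1)},\qquad \alpha=1-\frac{a-1}{\max(v,1)}.$$

The main step in the lower bound replaces the individual-level data by a Gaussian observation. Define
$$V=\beta'R\beta+1-h^2,\qquad A=(R^{1/2}\beta,\ V-1),\qquad W_t=tA+\mathbb B_t,$$
where $\mathbb B$ is an independent standard Brownian motion in $\mathbb R^{p+1}$.

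**Proposition 1.** There is a $c>0$ such that, with $n^+=n+n^{1-c}$,
$$\mathrm E\,\mathrm{var}(G\mid X,\phi)\ \ge\ \mathrm E\,\mathrm{var}(G\mid W_{n^+})-O(n^{-c}),$$
uniformly over priors for $\theta$ on the compact parameter set and over functions $G=G(\theta,b,g)$ with $|G|\le1$.

The proposition applies to rescaled local parameters because it is uniform in the prior and in $G$. This is what allows it to preserve exact constants.

### 2.2 Lower bound

**Theorem 1.** Fix $\theta$ with $h^2<1$ and $v\neq1$, and consider all estimators $\hat h^2$ based on $(X,\phi)$.

(a) If $\alpha>0$, then, for every $\delta\in(0,\alpha/2)$,
$$\lim_{M\to\infty}\liminf_{n\to\infty}\ \inf_{\hat h^2}\ \sup_{|\theta'-\theta|\le n^{-\delta}}\mathrm E_{\theta'}\left[M\wedge\mathcal I_n(\theta)\left\{\frac{\hat h^2}{h^2(\theta')}-1\right\}^2\right]\ge1 .$$

(b) If $\alpha<0$, then no estimator is uniformly consistent on a neighborhood of $\theta$.

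### 2.3 An efficient estimator based on summary statistics

Write $bg=(b_jg_j)_{j\le p}$, and consider the auxiliary model
$$z^*=\sqrt v\,R(bg)+R^{1/2}\xi,\qquad\xi\sim N(0,I_p).\tag{2.1}$$
Define
$$\Lambda_v(z)=\frac{1}{\sqrt{1+v}}\exp\left\{\frac{vz^2}{2(1+v)}\right\},\qquad u_\theta=\omega\begin{pmatrix}\Lambda_v-1\\ v\,\partial_v\Lambda_v\end{pmatrix},\qquad\psi_\theta=\frac{u_\theta}{1+\omega\Lambda_v}.$$
For a trial value $t$ of $\theta$, let
$$\Psi(t)=\sum_j\psi_t(z_j),\qquad \mathcal M(t,\theta)=\mathrm E_\theta\sum_j\psi_t(z_j^*),\qquad D(t)=\partial_\theta\mathcal M(t,\theta)\big|_{\theta=t}.$$
The last two quantities are finite sums of one-dimensional normal integrals. Starting from the preliminary estimator in Section S5, apply
$$t\longmapsto t+D(t)^{-1}\{\Psi(t)-\mathcal M(t,t)\}\tag{2.2}$$
a total of $\lceil\log n\rceil$ times. Set $\tilde h^2=\exp(t_1+t_2)$, or $\tilde h^2=0$ if a step is undefined. The estimator uses the data only through $z_1^2,\dots,z_p^2$.

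**Theorem 2.** Let $\Theta$ be a known compact parameter set on which $v\ne1$ and $\alpha>0$. Then, for every $M$,
$$\limsup_{n\to\infty}\ \sup_{\theta\in\Theta}\mathrm E_\theta\left[M\wedge\mathcal I_n(\theta)(\tilde h^2/h^2-1)^2\right]\le1 .$$

Theorems 1 and 2 identify $h^4/\mathcal I_n$ as the local asymptotic minimax variance.

### 2.4 Efficiency of LDSC

**Theorem 3.** Fix $\theta$, and put
$$s_n^2=\frac{2p^2\sum_{j,k}l_jl_kr_{jk}^2}{n^2(\sum_jl_j^2)^2}\asymp\frac p{n^2}.$$
If $a<2$, then $(\hat h^2_{\rm LDSC}-h^2)/s_n\to N(0,1)$ in distribution. If $a>2$, then $|\hat h^2_{\rm LDSC}|\to\infty$ in probability.

Comparing the two variances gives the following.

**Corollary 1.** Suppose that $a<2$. The efficiency $h^4/(\mathcal I_ns_n^2)$ of LDSC is bounded away from zero if $v<1$. It has order $\omega^{1-1/v}L^{5/2}$ if $v>1$.

## 3. Discussion

The transition occurs because $\Lambda_v$ is square integrable under $N(0,1)$ exactly when $v<1$. In that case, the information lies in z-scores of ordinary size, and a quadratic statistic captures a fixed share of it. When $v>1$, the information concentrates where $\omega\Lambda_v(z_j)\asymp1$, that is, on the SNPs whose causal status is most uncertain.

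The lower bound remains valid in any larger model that contains ours. Its attainment, however, uses the normality of the nonzero effects. The constant for $v>1$ comes from an expansion in $1/L$, so it may be approached slowly. We have not treated the boundary cases $v=1$ and $\alpha=0$, the proportional regime $p\asymp n$, an estimated LD matrix, or genetic covariance.

## Supplementary Material

Constants $K,c>0$ may change from line to line, and bounds are uniform over compact parameter sets. The notation $\tilde O(\cdot)$ allows a fixed power of $\log n$. A quantity is *negligible* if it is $O(n^{-k})$ for every $k$. We write $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms, and put $\sigma^2=1-h^2$.

Blocks are indexed by $B$, and a block is *active* if it contains a causal SNP. By (i), $\|R\|\le C$, and $x'u$ is sub-Gaussian with variance proxy $K|u|^2$. Let $k_3(u)=\mathrm E_x(x'u)^3=\sum_B\mathrm E_x(x_B'u_B)^3$.

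Let $\mathcal G$ be the set of $\vartheta=(\theta,b,g)$ on which $\max_j|g_j|\le\log n$ and
$$\Big|\frac m{\omega p}-1\Big|+|V-1|+\big||\beta|^2-h^2\big|=\tilde O(n^{-1/2}),\qquad k_3(\beta)=\tilde O(n^{-1}).$$
For suitable powers of $\log n$, Bernstein's inequality over blocks shows that $\mathrm P(\mathcal G^c)$ is negligible. For $k_3$, this uses the symmetry of the $g_j$. On $\mathcal G$, we have $\max_B|\beta_B|=\tilde O(n^{-1/2})$.

### S1. Proof of Proposition 1

We exchange one subject at a time for a stretch of $W$. Adding observations one at a time and interpolating with a Gaussian channel are ideas from Reeves and Pfister (2019) and Barbier and Macris (2019). Those works determine mutual information up to $o(n)$. Here, the accumulated error must be $o(1)$.

Condition the prior of $\vartheta$ on $\mathcal G$, which changes both risks negligibly. Let $\mathcal D_{i,t}$ consist of the first $i$ subjects and $(W_s)_{s\le t}$.

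**Lemma 1.** There is a $c\in(0,1/3]$ with the following property. Put $\nu=n^{-c}$, and let $\beta,\tilde\beta$ be independent posterior draws given $\mathcal D_{i,t}$. Then $\mathrm P(\sum_B|\beta_B||\tilde\beta_B|>\nu^2)$ is negligible, uniformly in $i\le n$ and $t\le2n$.

*Proof.* Changing the prior by $\delta$ in total variation changes the joint law of the data and two posterior draws by at most $3\delta$. We may therefore use the prior in which only the restriction $\max_j|g_j|\le\log n$ is imposed.

Fix a set $\mathcal J$ of $k$ blocks. Reveal $\theta$ and all $(b_j,g_j)$ outside $\mathcal J$, and let $\Pi$ be the resulting posterior probability that every block in $\mathcal J$ is active. By Jensen's inequality, the probability that this happens in both draws is at most $\mathrm E\Pi^2$.

Given the revealed variables, let $P_1$ and $P_0$ be the laws of the data when all and none of these blocks are active, respectively. Their prior probabilities satisfy $q_1\le(C\omega)^k$ and $q_0\ge1/2$. For $s\in(0,1)$, we have $\Pi\le(2q_1\,dP_1/dP_0)^s$. Hence, conditionally,
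$$\mathrm E\Pi^2=q_1\mathrm E_{P_1}\Pi\le2q_1^{1+s}\,\mathrm E_{P_0}(dP_1/dP_0)^{1+s}.$$

Let $\beta^\circ,V^\circ$ be obtained by setting $b_{\mathcal J}=0$. Then
$$n|\beta-\beta^\circ|^2\le K|g_{\mathcal J}|^2+o(1),\qquad n(V-V^\circ)^2=o(1),$$
where $K$ does not depend on $k$. For a standard Gaussian shift $\Delta$, the $(1+s)$th moment of the likelihood ratio is $\exp\{s(1+s)|\Delta|^2/2\}$. Convexity and sub-Gaussian integration over $X$ thus give
$$\mathrm E_{P_0}(dP_1/dP_0)^{1+s}\le\mathrm E\exp\{Ks|g_{\mathcal J}|^2+o(1)\}=O_k(1),$$
for a small $s$ that does not depend on $k$.

The number of blocks active in both draws therefore has $k$th factorial moment $O_k[\{n(n/p)^s\}^k]$ for every $k$. Apply Markov's inequality and $|\beta_B||\tilde\beta_B|=\tilde O(1/n)$. ∎

Put $\eta=\nu^{1/4}$.

**Lemma 2.** Let $\rho$ be a law on $\mathcal G$ such that
$$\rho^{\otimes2}\Big(\sum_B|\beta_B||\tilde\beta_B|>\nu^2\Big)\le n^{-k_0},$$
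where $k_0$ is a sufficiently large constant. Put $\Sigma=\mathrm{cov}_\rho(A)$ and $\gamma=\mathrm{cov}_\rho(A,G)$. Under the prior $\rho$, the variance $\Delta$ of the posterior mean of $G$ after one subject satisfies
$$\Delta\le(1+K\eta)|\gamma|^2+\tilde O(\eta^{-2})\,\mathcal R,\qquad\mathcal R=\|\Sigma\|_F^2+\nu/n .$$

*Proof.* Define
$$\mu=\mathrm E_\rho\beta,\quad u=\beta-\mu,\quad s^2=1-\mu'R\mu,\quad d=u'Ru+\sigma^2-s^2=V-1-2\mu'Ru.$$
Since $|\mu|^2=\mathrm E\beta'\tilde\beta=O(\nu^2)$, we have $d=O(\nu)$ and
$$\max_B|u_B|=\tilde O(n^{-1/2}),\qquad k_3(u)=\tilde O(\nu n^{-1/2}),\qquad\mathrm E_\rho d^2=\tilde O(n^{-1}+\|\Sigma\|).$$
The middle bound follows from $|k_3(u)-k_3(\beta)|\le K\sum_B|\mu_B|(|\beta_B|^2+|\mu_B|^2)$. In addition, $\sum_B|u_B||\tilde u_B|$ is always bounded. It is $O(\nu)$ except on a set of pairs of mass at most $n^{-k_0}$.

*Step 1: the likelihood ratio.* Let $y$ be the subject's phenotype minus $x'\mu$. Let $Q$ be the law under which $x$ has its usual distribution and $y\sim N(0,s^2)$ is independent of it. By Fourier inversion and a contour shift, the likelihood ratio of $\vartheta$ with respect to $Q$ is
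$$Z=\mathrm E_\chi Z_\zeta,\qquad Z_\zeta=\exp\{\zeta x'u+(\sigma^2-s^2)\zeta^2/2\},$$
where $\zeta=y/s^2+\mathrm i\chi$ and $\chi\sim N(0,s^{-2})$. Put
$$Z^0=\mathrm E_\chi(1+\zeta x'u+d\zeta^2/2)=1+\frac{y\,x'u}{s^2}+\frac{d(y^2-s^2)}{2s^4}.$$
Choose $K_1$ so that $|y|>K_1\sqrt{\log n}$ has probability $O(n^{-2})$ under every $\vartheta\in\mathcal G$. We claim that, for every $H(\vartheta)$ with $|H|\le2$,
$$\mathrm E_Q\Big[\{\mathrm E_\rho H(Z-Z^0)\}^2;\ |y|\le K_1\sqrt{\log n}\Big]=\tilde O(\mathcal R).\tag{S1}$$

*Step 2: proof of (S1).* The $L^2(x)$ norm of $Z_\zeta$, multiplied by the density of $\chi$, is at most $K\exp(Ky^2-\sigma^2\chi^2/2)$. Thus, for a large $K_2$, the region $|\chi|>K_2\sqrt{\log n}$ contributes $O(n^{-2})$ to both $Z$ and $Z^0$. By Jensen's inequality, it suffices to consider a fixed $\zeta=O(\sqrt{\log n})$.

Write $Z_\zeta=w\prod_B(1+Y_B)$, where
$$Y_B=\frac{\exp(\zeta x_B'u_B)}{\mathrm E_x\exp(\zeta x_B'u_B)}-1=\zeta x_B'u_B+\tilde O(|u_B|^2),$$
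$$w=\mathrm E_xZ_\zeta=\exp\{d\zeta^2/2+\tilde O(\nu n^{-1/2})\}=1+o(1).$$
Expanding the product gives terms that are orthogonal in $L^2(x)$. We group them by the number of blocks involved.

In degree zero, the error is $\tilde O(\mathrm E_\rho d^2+\nu n^{-1/2})$, whose square is $\tilde O(\mathcal R)$.

In degree one, the error is
$$\sum_B\mathrm E_\rho\{Hw(Y_B-\zeta x_B'u_B)\}+\zeta x'\mathrm E_\rho\{H(w-1)u\}.$$
The first sum has independent centered terms, so its squared norm is $\tilde O(\mathrm E\sum_B|u_B|^2|\tilde u_B|^2)=\tilde O(\nu/n)$. By the Cauchy–Schwarz inequality, the squared norm of the second term is $\tilde O(\|\Sigma\|\,\mathrm E_\rho|w-1|^2)=\tilde O(\mathcal R)$.

The terms of degree at least two have total squared norm
$$\mathrm E_{\rho^{\otimes2}}\Big[H\tilde Hw\overline{\tilde w}\Big\{\prod_B(1+o_B)-1-\sum_Bo_B\Big\}\Big],$$
where
$$o_B=\mathrm E_xY_B\overline{\tilde Y_B}=|\zeta|^2u_B'R_B\tilde u_B+\tilde O(n^{-1/2})|u_B||\tilde u_B|.$$
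For nonexceptional pairs, $\sum_B|o_B|=o(1)$. The expression in braces is then
$$O\Big(\Big|\sum_Bo_B\Big|^2+\sum_B|o_B|^2\Big)=\tilde O\{(u'R\tilde u)^2+\nu/n\},$$
and $\mathrm E(u'R\tilde u)^2\le\|\Sigma\|_F^2$. For exceptional pairs, it is at most $2\exp(K|\zeta|^2)=n^{O(1)}$. Taking $k_0$ large proves (S1).

*Step 3: the posterior mean.* Let $\bar G=G-\mathrm E_\rho G$, $N_1=\mathrm E_\rho\bar GZ$, and $N_0=\mathrm E_\rho Z$. Then $\Delta=\mathrm E_Q(N_1^2/N_0)$ and $|N_1|\le2N_0$. The excluded values of $y$ contribute $O(n^{-2})$.

For the remaining values, $\mathrm E_\rho Z^0=1+\tilde O(n^{-1/2})\ge1-\eta$. If $N_0<1-2\eta$, then
$$N_1^2/N_0\le4\le4\eta^{-2}(N_0-\mathrm E_\rho Z^0)^2.$$
Otherwise, $N_1^2/N_0\le(1+K\eta)N_1^2$. Applying (S1) with $H=1$ and $H=\bar G$ gives
$$\Delta\le(1+K\eta)\,\mathrm E_Q(\mathrm E_\rho\bar GZ^0)^2+\tilde O(\eta^{-2})\mathcal R.$$
Finally, split $\gamma=(\gamma_1,\gamma_2)$ in the same way as $A$. Then
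$$\mathrm E_Q(\mathrm E_\rho\bar GZ^0)^2=\frac{|\gamma_1|^2}{s^2}+\frac{(\gamma_2-2\mu'R^{1/2}\gamma_1)^2}{2s^4}\le(1+K\nu^2)|\gamma|^2.\qquad∎$$

We now prove the proposition. Let $\lambda=1+K\eta$ be the factor in Lemma 2. Observe $W$ for an additional time $\lambda$, instead of observing one more subject. By considering the best linear predictor, the variance of the new posterior mean of $G$ is at least
$$\lambda\gamma'(I+\lambda\Sigma)^{-1}\gamma\ge\lambda|\gamma|^2-4\|\Sigma\|_F^2.$$
Here we used $|\gamma|^2\le\|\Sigma\|$.

Put $F(i,t)=\mathrm E\{\mathrm E(G\mid\mathcal D_{i,t})^2\}$ and $\Sigma_{i,t}=\mathrm{cov}(A\mid\mathcal D_{i,t})$. By Lemma 1, the posterior satisfies the hypothesis of Lemma 2 except with negligible probability. Therefore,
$$F(i+1,t)\le F(i,t+\lambda)+\tilde O(\eta^{-2})(\mathrm E\|\Sigma_{i,t}\|_F^2+\nu/n).\tag{S2}$$

The standard Gaussian channel identity (Payaró and Palomar (2009)) states that
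$$\frac d{dt}\mathrm E|\mathrm E(A\mid\mathcal D_{i,t})|^2=\mathrm E\|\Sigma_{i,t}\|_F^2 .$$
By Lemma 1 and the definition of $\mathcal G$, it follows that $\int_0^{2n}\mathrm E\|\Sigma_{i,t}\|_F^2\,dt=O(\nu^2)$.

Sum (S2) over $0\le i<n$ with $t=t_0+(n-1-i)\lambda$, and average over $t_0\in[0,\eta n]$. Since $F$ is increasing in $t$,
$$F(n,0)\le F(0,(\lambda+\eta)n)+\tilde O\{\eta^{-2}(\nu^2/\eta+\nu)\}.$$
The remainder is $\tilde O(\nu^{1/2})$, and the endpoint of $W$ is sufficient for its path. ∎

### S2. Information in the auxiliary model

For $e=(e_1,e_2)'$, define a symmetric matrix $J=J(\theta)$ as follows. If $v<1$, let
$$e'Je=\omega^2\sum_{q\ge1}c_qv^{2q}S_q(e_1+qe_2)^2.$$
If $v>1$, put $L'=L+\frac12\log(1+v)-v/2$ and let
$$e'Je=\frac{p\,\omega^{1+1/v}}{\sqrt{\pi vL}\,(1+v)^{1/(2v)}}\int_{\mathbb R}\Big(e_1+e_2\frac{y+L'}{1+v}\Big)^2\frac{\exp\{(1-1/v)y\}}{1+\exp y}\,dy.\tag{S3}$$

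Both eigenvalues of $J$ lie within powers of $\log n$ of
$$N_n=p\,\omega^{1+1/\max(v,1)}=n^{\alpha+o(1)}.$$
A change of size $n^{-c}$ in $\theta$ changes the entries of $J$ by $\tilde O(n^{-c}N_n)$. It therefore changes the quadratic form by a factor $1+o(1)$. Moreover, with $\mathbf 1=(1,1)'$,
$$(\mathbf 1'J^{-1}\mathbf 1)^{-1}=\min_{e_1+e_2=1}e'Je\sim\mathcal I_n.\tag{S4}$$

For $v<1$, (S4) is immediate. For $v>1$, use $\int\exp(sy)/(1+\exp y)\,dy=\pi/\sin(\pi s)$ for $0<s<1$. The measure in (S3) has mass $\pi/\sin(\pi/v)$. After normalization, it has a bounded mean and variance $\{\pi/\sin(\pi/v)\}^2$. The constraint in (S4) makes the affine function in (S3) equal to one at $y=1+v-L'\sim-L$. The minimal integral is thus asymptotic to the mass times the variance, divided by $L^2$, which proves (S4).

**Lemma 3.** Let $\dot\ell$ be the score of (2.1), and let $\Psi^*=\sum_j\psi_\theta(z_j^*)$. Uniformly in $e\ne0$ and over compact sets on which $v\ne1$,
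$$\mathrm{var}(e'\dot\ell)\sim e'Je,\qquad\mathrm{var}(e'\Psi^*-e'\dot\ell)=o(e'Je).$$

*Proof.* Take $|e|=1$ and work in one block $B$. Let $\mathrm E_0$ refer to $z\sim N(0,R_B)$, and $\mathrm E$ to (2.1). Abbreviate $u_j=e'u_\theta(z_j)$, $\psi_j=e'\psi_\theta(z_j)$, and $\Lambda_j=\Lambda_v(z_j)$. Put $s^2=\mathrm E_0u_j\psi_j$. Restricting this integral to $|z_j|\le1$ shows that $s^2\ge c\omega^2$.

The likelihood ratio of the block is
$$\Lambda_B=\sum_{\mathcal S\subset B}\omega^{|\mathcal S|}(1-\omega)^{|B|-|\mathcal S|}\Lambda^{\mathcal S},\qquad\Lambda^{\mathcal S}=\frac{\exp\{vz_{\mathcal S}'(I+vR_{\mathcal S})^{-1}z_{\mathcal S}/2\}}{\det(I+vR_{\mathcal S})^{1/2}}.$$
Its derivative in the direction $e$ is $\sum_ju_j$ plus a remainder bounded by
$$K\omega^2(1+|z|^2)\sum_{\mathcal S}\Lambda^{\mathcal S}.$$
For every $\mathcal S$, $\omega^2\Lambda^{\mathcal S}/\Lambda_B\to0$ pointwise. For $|\mathcal S|\le2$, this ratio is bounded. For $|\mathcal S|>2$, the coefficient in the remainder is actually $\omega^{|\mathcal S|}$, and $\omega^{|\mathcal S|}\Lambda^{\mathcal S}/\Lambda_B$ is bounded. Dominated convergence under each normal component shows that the remainder, divided by $\Lambda_B$, has second moment $o(\omega^2)$.

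Since $r_0<1$, there is a $\varrho<1$ such that $(1+z^2)\Lambda_{vr^2}(z)\le K\Lambda_v(z)^\varrho$ for $|r|\le r_0$. Configurations with at most one causal SNP therefore contribute at most $\{1+o(1)\}(1+\omega\Lambda_j)$ to the marginal likelihood ratio of $z_j$. The other configurations contribute $o(\omega^2)$ to $\mathrm E\psi_j^2$, again by dominated convergence. Hence $\mathrm E\psi_j^2\le\{1+o(1)\}s^2$.

Because $\Lambda_B\ge(1-K\omega)(1+\omega\Lambda_j)$, we obtain
$$\mathrm E(u_j/\Lambda_B-\psi_j)^2=\mathrm E_0(u_j^2/\Lambda_B)-2s^2+\mathrm E\psi_j^2=o(s^2).$$
Thus the block score differs from $\sum_j\psi_j$ by $o(s)$ in $L^2$, and its variance is $\sum_{j,k}\mathrm E_0u_k\psi_j+o(s^2)$. It remains to evaluate this sum, using
$$\mathrm E_0\{\Lambda_v(z_k)\mid z_j\}=\Lambda_{vr_{jk}^2}(z_j).\tag{S5}$$

If $v<1$, square integrability gives $s^2\asymp\omega^2$ and $\mathrm E_0u_k\psi_j=\mathrm E_0u_ku_j+o(\omega^2)$. The formula for $J$ follows by differentiating
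$$\mathrm E_0\Lambda_v(z_j)\Lambda_{v'}(z_k)=(1-vv'r_{jk}^2)^{-1/2}=\sum_{q\ge0}c_q(vv'r_{jk}^2)^q.$$

If $v>1$, put $y=\log(\omega\Lambda_j)$. Then $v\partial_v\log\Lambda_j=(y+L')/(1+v)$. On its support, the null density of $y$ is
$$\frac{\omega^{1+1/v}\exp\{-(1+1/v)y\}}{(1+v)^{1/(2v)}\sqrt{\pi v\{y+L+\frac12\log(1+v)\}}}.$$
Multiply this density by $\exp(2y)/(1+\exp y)$. After scaling, its moments of orders zero, one, and two converge to those of the measure in (S3). The term $-\omega e_1$ in $u_j$ has polynomially smaller norm. Hence $ps^2\sim e'Je$, uniformly in $e$.

For $j\ne k$ and $t\in[0,1]$, (S5) and the Cauchy–Schwarz inequality give
$$|\mathrm E_0u_k\psi_j|\le Ks\,(\omega^{2-t}\mathrm E_0\Lambda_j^{2\varrho-t})^{1/2}.$$
Choose $t<1-1/v$ so that $2\varrho-t<1+1/v$. The expectation is then finite, and the bound is $o(s^2)$. ∎

### S3. Proof of Theorem 1

Let $t$ have density $\prod_{i=1}^2\cos^2(\pi t_i/2)$ on $[-1,1]^2$. This density has Fisher information $\pi^2I_2$. Take $\theta'=\theta+P_nt$, where $P_n$ is symmetric, $\|P_n\|\to0$, and $\|P_n^{-1}\|\le n^{1/2-c}$. We bound the Bayes risk for $e't$, where $|e|=1$. By Proposition 1, we may replace the data by $W_{n^+}$ at a cost of $o(1)$.

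*Removing the random normalization.* Put $\bar\theta=\theta'+(0,\log(\omega p/m^*))'$. The shift has expected size $O(n^{-1/2})$, and the law of $(b,g)$ does not depend on the shifted coordinate. Thus the law of $(\bar\theta,b,g)$ is within $O(n^{-1/2}\|P_n^{-1}\|)=o(1)$ of that of $(\theta',b,g)$ in total variation. The corresponding change in $t$ is $o_{\rm P}(1)$.

Up to $o(1)$ in risk, we may therefore draw $\bar\theta$ from the prior and observe
$$w=\sqrt{\bar vn^+/n}\,R^{1/2}(bg)+\xi,\qquad w_0=\frac{\bar v\sqrt{n^+}}n\sum_BU_B+\xi_0.$$
Here, $\xi$ and $\xi_0$ are independent and standard normal, and $U_B=(bg)_B'R_B(bg)_B-\sum_{j\in B}b_j$.

*Removing $w_0$.* Given $\bar\theta$, Lyapunov's theorem shows that $w_0-\xi_0$ converges to $N(0,2\kappa v^2)$, uniformly over the support of the prior. Given $w$ as well, its characteristic function at a fixed argument is a product of independent block factors of modulus at most one. The variance of this product is at most the sum of the variances of the factors, and hence at most
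$$\frac Kn\sum_B\mathrm E\{\mathrm E(|U_B|\mid w)^2\}\le\frac Kn\sum_B\mathrm E\{U_B^2\,\mathrm P(B\text{ active}\mid w)\}=o(1).$$
Indeed, the posterior probability is at most $1\wedge K\omega\exp(K|w_B|^2)$, so each expectation is $o(\omega)$.

After convolution with $\xi_0$, the law of $w_0$ given $(\bar\theta,w)$ converges to $N(0,1+2\kappa v^2)$ in total variation, in probability. Thus $w_0$ may be discarded.

*The information inequality.* The statistic $R^{1/2}w$ is sufficient and follows (2.1). The van Trees inequality (Gill and Levit (1995)) bounds the Bayes error matrix below by the inverse of the sum of the prior information and the average sample information. Therefore,
$$\mathrm E\,\mathrm{var}(e't\mid X,\phi)\ge e'(\pi^2I_2+P_n\bar JP_n)^{-1}e-o(1),\tag{S6}$$
where $\bar J$ is the average Fisher information of (2.1) at $\bar\theta+(0,\log(n^+/n))'$.

For (a), fix $\tau>0$. Take $P_n=\tau J^{-1/2}$ and $e$ proportional to $J^{-1/2}\mathbf 1$. These choices are admissible because $0<\alpha<1$, and the prior lies in the stated neighborhood. By Section S2,
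$$P_n\bar JP_n\to\tau^2I_2,\qquad\sqrt{\mathcal I_n}\,\{h^2(\theta')/h^2-1\}=\tau e't+o(1).$$
Project the estimator onto the range of $h^2(\theta')$. This does not increase its loss, and makes the loss at most $9\tau^2$ for large $n$. For $M\ge9\tau^2$, (S6) gives the lower bound $\tau^2/(\tau^2+\pi^2)$. Let $\tau\to\infty$.

For (b), take $P_n=\delta_nI_2$, where $n^{-1/4}\le\delta_n\to0$, and $e=\mathbf 1/\sqrt2$. Now $\bar J\to0$, so (S6) gives a maximal squared risk for $h^2$ of at least $c\delta_n^2$. Since $\delta_n$ may decrease arbitrarily slowly, no estimator with values in $[0,1]$ has maximal risk tending to zero. ∎

### S4. Passing from the auxiliary model to actual z-scores

**Lemma 4.** Let $Y_1,\dots,Y_n$ be independent vectors of fixed dimension with $|Y_i|=\tilde O(n^{-1/2})$, and let $Y^*\sim N(0,\Gamma)$. Suppose that $\sum_i\mathrm EY_i$, $\sum_i\mathrm{cov}(Y_i)-\Gamma$, and the sum of the third cumulant tensors are all $\tilde O(1/n)$. Let $\bar H>0$ be bounded, and suppose that all derivatives of $H$ and $\bar H$ of orders zero to four are $\tilde O(\bar H)$. Then
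$$\mathrm EH\Big(\sum_iY_i\Big)=\mathrm EH(Y^*)+\tilde O(1/n)\,\mathrm E\bar H(Y^*).$$

*Proof.* Since $|\nabla\log\bar H|=\tilde O(1)$, shifts of size $\tilde O(n^{-1/2})$ change $\bar H$ by a bounded factor. In particular, we may center the $Y_i$.

Put $S_t=\sqrt t\sum_iY_i+\sqrt{1-t}\,Y^*$. Gaussian integration by parts and Taylor expansion in each $Y_i$ give the usual cumulant expansion:
$$\frac d{dt}\mathrm EH(S_t)=\frac12\Big\langle\sum_i\mathrm{cov}(Y_i)-\Gamma,\mathrm E\nabla^2H(S_t)\Big\rangle+\frac{\sqrt t}4\Big\langle\sum_i\mathrm EY_i^{\otimes3},\mathrm E\nabla^3H(S_t)\Big\rangle+\tilde O(1/n)\,\mathrm E\bar H(S_t).$$
The right side is $\tilde O(1/n)\mathrm E\bar H(S_t)$. The same bound for $\bar H$, with Grönwall's inequality, gives $\mathrm E\bar H(S_t)\le2\mathrm E\bar H(Y^*)$. Integrate over $t\in[0,1]$. ∎

**Lemma 5.** Let $|f(z)|\le\tilde O(1)(1+|z|)^K$ and $0<\bar f\le1$. Suppose that the derivatives of $f$ and $\bar f$ of orders zero to four are $\tilde O(\bar f)$ on $|z|\le2\log^2n$. For bounded weights $d_j$, put $T=\sum_jd_jf(z_j)$ and $T^*=\sum_jd_jf(z_j^*)$. Define
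$$Q_0=p\,\mathrm E\bar f(\xi_1),\qquad Q_1=\mathrm E\sum_{j\text{ in active blocks}}\bar f(z_j^*),\qquad Q_2=\mathrm E\sum_j\bar f(z_j^*)^2.$$
Outside an event of negligible probability, and up to a negligible term, the $L^2$ norm of $T-\mathrm ET^*$ is at most
$$\sqrt{\mathrm{var}(T^*)}+\tilde O(n^{-1}Q_0+n^{-1/2}Q_1+n^{-1/4}Q_2^{1/2}).$$
Up to a negligible term, $\mathrm{var}(T^*)=\tilde O(Q_2)$.

*Proof.* Except with negligible probability, all z-scores are smaller than $\log^2n$ in absolute value. Compose $f$ and $\bar f$ with a smooth map that is the identity on this range and constant beyond $\pm2\log^2n$. The derivative bounds then hold globally. The last assertion follows from the independence of blocks.

Fix $\vartheta\in\mathcal G$. Write $T=T_0+T_1$ for the sums over inactive and active blocks, and split $T^*$ in the same way. Let $Q_{1\vartheta},Q_{2\vartheta}$ be the conditional versions of $Q_1,Q_2$.

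*Inactive blocks.* Let $\mathcal F$ be generated by $\vartheta$, $\phi$, and the genotypes in active blocks. Except with negligible probability,
$$|\phi|^2\ge n/2,\qquad\max_i|\phi_i|\le\log n,\qquad\sum_i\phi_i^3=\tilde O(\sqrt n).$$
Given $\mathcal F$, the inactive blocks remain independent. Lemma 4 with $Y_i=(X_{ij},X_{ik})\phi_i/|\phi|$ yields
$$\begin{aligned}\mathrm E(T_0\mid\mathcal F)&=\mathrm E(T_0^*\mid\vartheta)+\tilde O(Q_0/n),\\ \mathrm{var}(T_0\mid\mathcal F)&=\mathrm{var}(T_0^*\mid\vartheta)+\tilde O(Q_{2\vartheta}/n).\end{aligned}\tag{S7}$$

*Active blocks.* For $j,k$ in active blocks, use
$$Y_i=\left(\frac{X_{ij}\phi_i-(R\beta)_j}{\sqrt n},\ \frac{X_{ik}\phi_i-(R\beta)_k}{\sqrt n},\ \frac{\phi_i^2-V}n\right),$$
conditioned on $|\phi_i|\le\log n$. This conditioning has a negligible effect.

The blocks containing $j$ and $k$ contribute $\tilde O(n^{-1/2})$ to $\phi_i$. The rest of $\phi_i$ is independent of these blocks and has mean zero, variance $V+\tilde O(1/n)$, and third moment $\tilde O(1/n)$. The moment conditions of Lemma 4 follow, with
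$$\Gamma=V\begin{pmatrix}1&r_{jk}&0\\r_{jk}&1&0\\0&0&0\end{pmatrix}.$$
If $y=\sum_iY_i$, then $z_j=\{\sqrt n(R\beta)_j+y_1\}/\sqrt{V+y_3}$, and similarly for $z_k$. Apply Lemma 4 to $f(z_j)$ and $f(z_j)f(z_k)$, after smoothly restricting $y_3$ to $[-1/2,1/2]$. Use the corresponding products of $\bar f$ as envelopes.

The approximating Gaussian z-scores are independent across blocks. Their means $\sqrt{n/V}(R\beta)_j$ differ from those in (2.1) by $\tilde O(n^{-1/2})$. Summing over $j$ and $k$ gives
$$\begin{aligned}\mathrm E(T_1\mid\vartheta)&=\mathrm E(T_1^*\mid\vartheta)+\tilde O(n^{-1/2}Q_{1\vartheta}),\\ \mathrm{var}(T_1\mid\vartheta)&\le\mathrm{var}(T_1^*\mid\vartheta)+\tilde O(n^{-1}Q_{1\vartheta}^2+n^{-1/2}Q_{2\vartheta}).\end{aligned}\tag{S8}$$

*Combining the two parts.* Up to the errors in the means in (S7) and (S8), $T-\mathrm ET^*$ equals
$$\{T_0-\mathrm E(T_0\mid\mathcal F)\}+\{T_1-\mathrm E(T_1\mid\vartheta)\}+\{\mathrm E(T^*\mid\vartheta)-\mathrm ET^*\}.\tag{S9}$$
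Compute the second moment by conditioning first on $\mathcal F$ and then on $\vartheta$. The leading terms sum to at most $\mathrm{var}(T^*)$. Finally, $\mathrm EQ_{1\vartheta}^2\le Q_1^2+KQ_2$ by the independence of blocks. ∎

### S5. Proofs of Theorems 2 and 3

*The preliminary estimator.* We construct an estimator of $\theta$ with error $O_{\rm P}(n^{-c})$, uniformly on $\Theta$.

If $a<2$, use
$$\mathrm E\sum_j(z_j^{*2}-1)=\omega vS_1,\qquad\mathrm E\sum_j(z_j^{*4}-6z_j^{*2}+3)=3\omega v^2S_2+O(p\omega^2).$$
Both means have order $n$. By Lemma 5 with $\bar f=1$, the observed sums estimate them with relative error $O_{\rm P}(n^{-c})$. Solve the two leading-order equations for $\omega$ and $v$.

If $a\ge2$, then $v_0=\min_\Theta v>a-1$. Choose
$$(a-1)(1+1/v_0)<\lambda_1<\lambda_2<1+v_0.$$
For $i=1,2$, put
$$f_i(z)=\{1+\exp(2\lambda_i\log n-z^2)\}^{-1},\qquad\mu_i(s)=\mathrm Ef_i(\sqrt{1+s}\,\xi_1).$$
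For bounded $s\ge0$, we have $\mu_i(s)=n^{-\lambda_i/(1+s)+o(1)}$. Hence
$$\mathrm E\sum_jf_i(z_j^*)=p\omega\mu_i(v)+O\{p\mu_i(0)+p\omega\mu_i(vr_0^2)+p\omega^2\}.$$
The leading term is at least $n^c$, and it exceeds the remainder by a power of $n$. Lemma 5 with $\bar f=f_i$ gives
$$\sum_jf_i(z_j)=n\kappa\mu_i(v)\{1+O_{\rm P}(n^{-c})\}.$$
Under the density proportional to $f_i(z)\exp[-z^2/\{2(1+v)\}]$, the mean of $z^2$ is $2\lambda_i\log n+O(1)$. Thus
$$(\log\mu_i)'(v)=\frac{\lambda_i\log n}{(1+v)^2}+O(1).$$
It follows that $\log(\mu_2/\mu_1)$ has a Lipschitz inverse on $[v_0,\max_\Theta v]$. Estimate $v$ by matching the ratio of the two sums as closely as possible on this interval. Then estimate $\kappa$ from the first sum.

*Proof of Theorem 2.* Put $\bar f=\omega\Lambda_v/(1+\omega\Lambda_v)$, and fix a small $c>0$. For $|t-\theta|\le n^{-c}$ and $|z|\le2\log^2n$, every fixed derivative of $\psi_t(z)$ in $(t,z)$ is $\tilde O(\bar f)$. These derivatives grow at most polynomially in $z$.

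The calculation in Lemma 3 gives $p\omega\,\mathrm E_0\Lambda_v\bar f=O(N_n)$. Also, $\bar f$ is increasing in $|z|$, and a block contains two or more causal SNPs with probability $O(\omega^2)$. Therefore, $Q_0=O(n)$ and $Q_1+Q_2=O(N_n)$. Since $0<\alpha<1$, the remainder in Lemma 5 is $O(n^{-c'}\sqrt{N_n})$ for some $c'>0$.

The law of $z_j^*$ is a mixture of the laws $N(0,1+v\sum_{k\in\mathcal S}r_{jk}^2)$. Differentiate its weights and variances, and use the same bounds. This shows that every fixed derivative of $\mathcal M$ that involves its second argument is $\tilde O(N_n)$ on the ball $|t-\theta|\le n^{-c}$.

Because $D(\theta)=\mathrm{cov}(\Psi^*,\dot\ell)$, Lemma 3 gives
$$J^{-1/2}D(\theta)J^{-1/2}\to I_2,\qquad J^{-1/2}\mathrm{cov}(\Psi^*)J^{-1/2}\to I_2.\tag{S10}$$
In particular, $\|D(t)^{-1}\|=\tilde O(1/N_n)$ on the ball.

Let $\Xi(t)=\Psi(t)-\mathcal M(t,\theta)$. By Lemma 5, $\Xi(\theta)$ and each of its fixed derivatives are $\tilde O_{\rm P}(\sqrt{N_n})$. A Taylor expansion of order $k$ has remainder $\tilde O_{\rm P}(pn^{-ck})$. Taking $k$ large gives
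$$\sup_{|t-\theta|\le n^{-c}}|\Xi(t)-\Xi(\theta)|=\tilde O_{\rm P}(n^{-c}\sqrt{N_n}).$$
Uniformly on the ball, the update (2.2) therefore equals
$$\theta+D(\theta)^{-1}\Xi(\theta)+\tilde O(|t-\theta|^2)+\tilde O_{\rm P}(n^{-c}N_n^{-1/2}).$$

For small $c$, with probability tending to one, the ball contains the preliminary estimator and is mapped into itself. After a bounded number of steps, and at every later step, the quadratic term is $o_{\rm P}(\mathcal I_n^{-1/2})$. Hence
$$\log(\tilde h^2/h^2)=\mathbf 1'D(\theta)^{-1}\Xi(\theta)+o_{\rm P}(\mathcal I_n^{-1/2}).$$
Apply Lemma 5 to $f=N_n\mathbf 1'D(\theta)^{-1}\psi_\theta$. By (S4) and (S10), the leading term has second moment at most $\{1+o(1)\}/\mathcal I_n$ outside an event of negligible probability. Since the loss is bounded, the theorem follows. ∎

*Proof of Theorem 3.* Use the proof of Lemma 5 with $f(z)=z^2-1$, $\bar f=1$, and $d_j=l_j$. Then
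$$\mathrm ET^*=(n/p)h^2\sum_jl_j^2.$$
Given $\mathcal F$, $T_0$ is a sum of order $p$ independent terms with bounded third absolute moments. By (S7), its variance is asymptotic to $2\sum_{j,k}l_jl_kr_{jk}^2\asymp p$. The first term in (S9) is therefore conditionally asymptotically normal.

If $a<2$, the other terms in (S9) and the errors in the means are
$$\tilde O_{\rm P}(\sqrt n+n^{-1/4}\sqrt p+p/n)=o_{\rm P}(\sqrt p).$$
This proves the first assertion.

If $a>2$, then $\sqrt p/n\to\infty$. Conditional normality shows that $T$ falls in any given interval of length $O(n)$ with probability tending to zero. This proves the second assertion. ∎
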